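# A TWO-SAMPLE COMMON CAUSE PRINCIPLE AND THE MAXIMAL MUTUAL INFORMATION OF BAYESIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

Observe a Bayesian network with finite alphabets twice, independently. We prove that the observed nodes on which the two samples differ can be covered by the descendants of at most $H(Y)$ roots on average, where $H(Y)$ is the joint entropy of the observed nodes in nats. We apply this to the deficit $\delta=k\ln 2-\sup I_1$ in the mutual information of $k$ binary observed nodes. Moritz, Reichardt and Ay stated that $\delta/\ln 2$ is the size of a greedy cover by roots. This is false, even with the size $\tau$ of a smallest cover in its place. We show that $\tau\le 8\delta e^{2\delta}$ for every graph, and that an exponential gap occurs. For two-layer graphs we determine $\delta$ up to a square, and show that the best polynomial-time approximation factor for $\delta$ is $\Theta(\log\log k)$ unless P = NP.

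*Keywords:* Bayesian networks, common ancestors, information inequalities, set cover, hardness of approximation

*Classification:* 94A17, 62H22, 68Q17

## 1. INTRODUCTION

Dependence among observed variables has to be explained by common ancestors. Ay [1] and Steudel and Ay [16] made this quantitative by means of

$$I_c(Y_1,\dots,Y_k)=\frac1c\sum_{j=1}^kH(Y_j)-H(Y_1,\dots,Y_k).$$

A causal hypothesis $G$ can be rejected when the observed value of $I_c$ exceeds its supremum over the distributions that $G$ allows. Moritz, Reichardt and Ay [12] gave a formula for this supremum in the binary case. For $c=1$ it says that the best one can do is to cover the observed nodes greedily by roots and let each chosen root broadcast a fair bit.

The formula is incorrect, as we will see, but it raises a question that the other entropic bounds do not address. Those bounds involve fractional covers. Does small entropy also force a small *integral* cover, and how accurate can any formula for the supremum be?

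Our main result, Theorem 4.1, bounds the integral cover number of the set of nodes on which two independent samples disagree. The bound does not depend on the number of nodes, their degrees or their alphabets. For binary observed nodes it has three consequences.

1. In every graph, the deficit of $I_1$ is at least logarithmic in the cover number. It can be this small, and in dense random two-layer graphs it typically is (Theorem 4.3, Example 4.4, Corollary 5.2).
2. In every two-layer graph, the deficit lies between $\kappa/19$ and $2\kappa^2$ for an explicit covering parameter $\kappa$. Both orders occur (Theorem 4.7).
3. For two-layer graphs, a linear program gives the deficit within a factor $O(\log\log k)$. No polynomial-time rule achieves a smaller order unless P = NP (Proposition 5.1, Theorem 5.3).

Section 2 fixes the notation, and Section 3 reviews the earlier bounds. Section 4 contains the two-sample inequality and the resulting bounds on the deficit. Section 5 shows how well the rejection threshold can be computed.

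## 2. NETWORKS, COVERS AND THE DEFICIT

**Random variables.** All variables take finitely many values. Entropies are in nats, and $h$ is the binary entropy function. We use Pinsker's inequality $\|\mu-\nu\|_1^2\le 2\,\mathrm{KL}(\mu\|\nu)$, see [3]. Since $h(p)\le p\ln(e/p)$, the right side increases on $(0,1]$, and $1-e^{-z}\le z$, we have

$$h(e^{-z})\le z\ln(e/z)\qquad(0<z\le1).\tag{1}$$

**Partially observed networks.** Let $G$ be a directed acyclic graph with roots $1,\dots,s$ and observed nodes $Y=(Y_1,\dots,Y_k)$, where $k\ge1$. All distributions factorize according to $G$. Every node counts as its own ancestor. We write $N_j$ for the nonempty set of roots that are ancestors of $Y_j$, and put $A_i=\{j:i\in N_j\}$.

A graph is *two-layer* if its observed nodes are exactly its non-roots and all their parents are roots. The two-layer graph $K(s,q)$ has $s$ roots and one observed node for each set of $q$ roots, with that set as its parents.

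**Covers.** A set $T$ of roots *covers* $U\subseteq\{1,\dots,k\}$ if it meets $N_j$ for each $j\in U$. The least size of such a set is $\tau(U)$, and $\tau(G)=\tau(\{1,\dots,k\})$. For weights $x$ on the roots, put $x(S)=\sum_{i\in S}x_i$. A *fractional cover* is an $x\in[0,1]^s$ with $x(N_j)\ge1$ for all $j$. The least total weight of one is $\tau^*(G)$. For example, $K(s,q)$ has $\tau=s-q+1$ and $\tau^*=s/q$.

**The deficit.** For a distribution $p$ with binary observed nodes, define its *loss*

$$d(p)=k\ln2-I_1(Y)=H(Y)+\sum_j\bigl(\ln2-H(Y_j)\bigr)\ \ge\ \ln 2.$$

The *deficit* $\delta(G)$ is the infimum of $d(p)$ over the distributions in which all nodes are binary. Thus $\sup I_1=k\ln2-\delta(G)$. All our lower bounds on $\delta$ remain valid when the hidden nodes have arbitrary finite alphabets.

For $c\ge1$, the quantity $(k/c)\ln2-\sup I_c$ lies between $\delta/c$ and $\delta$. Statements about orders of growth therefore carry over to every fixed $c$, and we treat $c=1$.

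**Balanced nodes.** If $Y_j$ takes one value with probability more than $\frac12+\gamma$, Pinsker's inequality gives $\ln2-H(Y_j)\ge2\gamma^2$. The number of such nodes is therefore at most

$$\frac{d(p)-H(Y)}{2\gamma^2}.\tag{2}$$

We call $Y_j$ *balanced* if both values have probability at least $1/4$. At most $8(d(p)-H(Y))$ nodes are unbalanced.

## 3. EARLIER BOUNDS FROM COMMON ANCESTORS

**Fractional bounds.** The extended common cause principle [16] states that $I_c\le0$ if no root has more than $c$ observed descendants. It rests on a decomposition of entropy, which we recall in the form we need. See also [10] for such decompositions.

**Lemma 3.1.** One can realize $Y$ together with independent finite variables $Z_1,\dots,Z_s$ so that each $Y_j$ is a function of $Z_{N_j}$. The numbers $w_i=I(Y;Z_i\mid Z_1,\dots,Z_{i-1})$ then satisfy

$$\sum_iw_i=H(Y),\qquad H(Y_U)\le w\Bigl(\bigcup_{j\in U}N_j\Bigr)\quad\text{for all }U.\tag{3}$$

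Proof. For each node, independently, draw a table that gives its value for every configuration of its parents. Assign each node to one of its root ancestors, and let $Z_i$ collect the tables assigned to $i$. Every ancestor of $Y_j$ is assigned to a root in $N_j$, so $Z_{N_j}$ determines $Y_j$.

The equality in (3) is the chain rule. For $i\notin B$, independence gives $I(Y;Z_i\mid Z_B)=I(Y,Z_B;Z_i)$, which increases with $B$. The chain rule therefore yields $I(Y;Z_S)\le w(S)$ for all $S$. If $Z_S$ determines $Y_U$, then $H(Y_U)\le I(Y;Z_S)$. □

For every graph we obtain

$$\tau^*(G)\ln2\ \le\ \delta(G)\ \le\ \tau(G)\ln2.\tag{4}$$

For the left inequality, start from $w$ and, for each $j$, add $\ln2-H(Y_j)$ to one root in $N_j$. The total weight is $d(p)$, and each $N_j$ has weight at least $\ln2$.

The right inequality is the copying construction of [12]. Put fair bits on a smallest cover. Let each further descendant of the cover copy a parent that carries one of these bits, and make all other nodes constant.

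**Other constraints.** Further linear entropy inequalities for networks are derived in [2]. Finner's inequality [5, 15] bounds probabilities in terms of fractional packings.

Linear inequalities cannot detect the integral cover number. In $K(2q,q)$, let the roots be fair bits and let each observed node record all its $q$ parents. Dividing all entropies by $q$ gives a vector with $H(Y_j)=\ln2$ and $H(Y)=2\ln2$. This vector satisfies every homogeneous linear entropy inequality valid for the graph over arbitrary alphabets, and it gives each node entropy at most $\ln2$. These constraints cannot prove $\delta>2\ln2$, although $\tau=q+1$.

**The greedy formula.** For $c=1$, Theorem 4.3 of [12] asserts that $\delta(G)=r\ln2$, where $r$ is the size of a greedy cover. By (4), this fails whenever the greedy cover is not a smallest one. It also fails when it is.

**Example 3.2.** In $K(9,2)$ we have $r=\tau=8$. Let each root equal $1$ with probability $2^{-1/2}$, and let each observed node be the product of its two parents. All observed bits are fair, so

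$$\delta\le 9\,h(2^{-1/2})<7.86\ln2.$$

The induction in [12] applies that paper's Lemma 4.2 to the observed nodes that descend from the first root and from no other. The lemma requires at least $c$ such nodes, and here there are none.

## 4. A TWO-SAMPLE BOUND ON THE ENTROPY

For two outcomes of $Y$, let $D(y,y')=\{j:y_j\ne y'_j\}$. Then $\tau(D(y,y'))$ is the least number of roots that reach all the differences between them.

As a first example, suppose that $Y$ consists of $k$ isolated fair bits and $Y'$ is an independent copy. Then $\mathbb E\,\tau(D(Y,Y'))=k/2$ and $H(Y)=k\ln2$. The constant $1$ in the following theorem therefore cannot be lowered below $1/(2\ln2)>0.72$.

**Theorem 4.1. (Two-Sample Common Cause Principle)** Let $Y$ and $Y'$ be independent samples of the observed nodes of a Bayesian network with finite alphabets. Then

$$\mathbb E\,\tau\bigl(D(Y,Y')\bigr)\le H(Y).$$

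As in Marton's transportation argument [11], we combine the chain rule with Pinsker's inequality. Here they are applied to a quadratic form in the conditional law of $Y$, so the first-order terms cancel.

Proof. For a function $F(y,y')$ and a signed measure $\mu$ on outcomes, write

$$F[\mu]=\sum_{y,y'}F(y,y')\mu(y)\mu(y').$$

Put $\rho(y,y')=\tau(D(y,y'))$. Take the variables $Z_i$ of Lemma 3.1, let $\pi_i$ be the conditional law of $Y$ given $Z_1,\dots,Z_i$, and put $u_i=\pi_i-\pi_{i-1}$.

Given $Z_1,\dots,Z_{i-1}$, the measure $\pi_{i-1}$ is fixed and $u_i$ has mean zero. Hence

$$\mathbb E\rho[\pi_i]=\mathbb E\rho[\pi_{i-1}]+\mathbb E\rho[u_i].$$

The measure $\pi_s$ is a point mass, so $\rho[\pi_s]=0$. Summing over $i$ gives

$$\mathbb E\rho(Y,Y')=\rho[\pi_0]=-\sum_i\mathbb E\rho[u_i].\tag{5}$$

Fix $i$ and let $\rho_i(y,y')=\tau(D(y,y')\setminus A_i)$. Since root $i$ covers $A_i$,

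$$0\le\rho-\rho_i\le1.$$

The observed nodes outside $A_i$, jointly with $Z_1,\dots,Z_{i-1}$, are independent of $Z_i$. So $\pi_i$ and $\pi_{i-1}$ have the same marginal on these nodes, and the marginal of $u_i$ there is zero. The function $\rho_i+\frac12$ depends only on these coordinates of $y$ and $y'$, whence $(\rho_i+\frac12)[u_i]=0$. It follows that

$$|\rho[u_i]|=\bigl|(\rho-\rho_i-\tfrac12)[u_i]\bigr|\le\tfrac12\|u_i\|_1^2\le\mathrm{KL}(\pi_i\|\pi_{i-1}).$$

The expectation of the last term is $w_i$. Now (5) and (3) give the claim. □

Averaging the covers supplied by this theorem produces weights of small support. The result resembles Friedgut's junta theorem [6] and its versions for entropic influences [8]. Those theorems approximate one function of small total influence. Here a small set of roots has to meet the ancestors of arbitrarily many functions, and no bound on influences is assumed.

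**Lemma 4.2.** Put $H=H(Y)$ and $\beta_j=1-\max_bP(Y_j=b)$. For each $\varepsilon\in(0,1)$ there is an $x\in[0,1]^s$ with

$$\sum_ix_i\le H,\qquad|\operatorname{supp}x|\le He^{H/\varepsilon},\qquad x(N_j)\ge\beta_j-\varepsilon\quad\text{for all }j.$$

In particular, for $0<\beta<1$,

$$\tau(\{j:\beta_j\ge\beta\})\le He^{H/\beta}.\tag{6}$$

Proof. If $H=0$, take $x=0$. Otherwise use Theorem 4.1 to fix an outcome $y^0$ with $\mathbb E\,\tau(D(y^0,Y))\le H$. Let $T(y)$ be a smallest cover of $D(y^0,y)$.

Call $y$ *heavy* if $p(y)\ge e^{-H/\varepsilon}$. By Markov's inequality for $-\ln p(Y)$, the other outcomes have total probability at most $\varepsilon$. Define

$$x_i=P\bigl(Y\text{ is heavy and }i\in T(Y)\bigr).$$

The total weight is at most $H$. Each nonzero $x_i$ is at least $e^{-H/\varepsilon}$, which bounds the support. If $Y_j\ne y^0_j$, then $T(Y)$ meets $N_j$. Hence $x(N_j)\ge P(Y_j\ne y_j^0)-\varepsilon\ge\beta_j-\varepsilon$.

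For $\varepsilon<\beta$, the support of $x$ covers all $j$ with $\beta_j\ge\beta$. Letting $\varepsilon$ increase to $\beta$ proves (6). □

We can now bound how far the copying construction is from optimal.

**Theorem 4.3.** For every directed acyclic graph $G$, with $\delta=\delta(G)$,

$$\tau(G)\le8\,\delta\,e^{2\delta}.$$

Consequently $\delta\ge(\frac12-o(1))\ln\tau$ as $\tau\to\infty$, uniformly over all graphs.

Proof. Take a distribution of loss $d$, and put $\gamma=1/(8d)$. Since $d\ge\ln2$, we have $\gamma<1/4$. By (2), at most $32d^3$ nodes have $\beta_j<\frac12-\gamma$. Cover each of them by one root.

For the others apply (6), using

$$\frac{H(Y)}{1/2-\gamma}\le2d(1+4\gamma)=2d+1.$$

As $d\le e^{d-1}$, we obtain

$$\tau\le32d^3+de^{2d+1}\le(32e^{-2}+e)\,de^{2d}\le8de^{2d}.$$

Now let $d$ decrease to $\delta$. □

The logarithm cannot be improved. To see this we use products of biased bits, the familiar extremal examples for Finner's inequality [5] and for entropic influences [8].

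**Example 4.4.** Fix $\beta\in(0,\frac12]$ and put $\lambda=-\ln(1-\beta)$. For large $t$ let $q=t\lceil\ln t\rceil$. The graph $K(q+t-1,q)$ has $\tau=t$. Let each root equal $1$ with probability $e^{-\lambda/q}$, and let each observed node be the product of its parents. Then all $\beta_j=\beta$, and (1) gives

$$H(Y)\le(q+t-1)\frac\lambda q\ln\frac{eq}\lambda=(\lambda+o(1))\ln t.$$

Taking $\beta=\frac12$ shows that the least deficit among graphs of cover number $t$ lies between $(\frac12-o(1))\ln t$ and $(\ln2+o(1))\ln t$. Moreover $\lambda/\beta\to1$ as $\beta\to0$. So there is no constant $\theta<1$ for which (6) holds for all $\beta$ with exponent $\theta H/\beta$.

For an individual graph, (4) and Theorem 4.3 may leave an exponential range. For two-layer graphs the following parameter narrows it to a quadratic one.

**Definition 4.5. (Sparse cover number)** Let

$$\kappa(G)=\min\Bigl\{\sum_ix_i+\ln|\operatorname{supp}x|\ :\ x\text{ is a fractional cover}\Bigr\}.$$

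**Lemma 4.6.** If $G$ is two-layer and $x$ is a fractional cover, then

$$\delta(G)\le2\ln2\sum_{i:\,x_i>0}x_i\ln\frac4{x_i}.$$

Proof. Round each nonzero $x_i$ up to the nearest $z_i\in\{1,\frac12,\frac14,\dots\}$, so that $x_i\le z_i<2x_i$. Put $z_i=0$ for the other roots.

For each $j$, add the nonzero $z_i$ with $i\in N_j$ in decreasing order. Both $1$ and the current partial sum are multiples of the next term, so the sum reaches $1$ exactly. This gives a set $S_j\subseteq N_j$ with $z(S_j)=1$.

Let root $i$ equal $1$ with probability $2^{-z_i}$, and let $Y_j$ be the product of the roots in $S_j$. Each $Y_j$ is fair, so the loss is $H(Y)\le\sum_ih(2^{-z_i})$. By (1) and $e/\ln2<4$, each nonzero term is at most $(\ln 2)z_i\ln(4/z_i)\le2(\ln2)x_i\ln(4/x_i)$. □

**Theorem 4.7.**

(i) Every graph satisfies $\delta(G)\ge\kappa(G)/19$.

(ii) Every two-layer graph satisfies $\delta(G)\le2\kappa(G)^2$.

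(iii) Each of the orders $\kappa$ and $\kappa^2$ is attained by a sequence of two-layer graphs with $\kappa\to\infty$.

Proof. (i) Take a distribution of loss $d$ and entropy $H=H(Y)$. Multiply the weights of Lemma 4.2, for $\varepsilon=1/8$, by $8$. Add weight $1$ on one root ancestor of each unbalanced node, and truncate all weights at $1$. The result is a fractional cover of weight at most $8H+8(d-H)=8d$. Its support has size at most $He^{8H}+8(d-H)\le8de^{8d}$. Thus $\kappa\le16d+\ln(8d)\le19d$.

(ii) Let $x$ attain $\kappa$, with total weight $W\ge1$ and support size $S$. Lemma 4.6 and Jensen's inequality give

$$\delta\le(\ln4)\,W\ln(4S/W)\le(\ln4)^2\,W(W+\ln S)\le2\kappa^2.$$

(iii) For $m$ disjoint edges from a root to an observed node, $\delta=m\ln2$ and $\kappa=m+\ln m$.

Next take $m$ disjoint copies of $K(2q,q)$ with $q=2^m$. The constant weights $1/q$ show that $\kappa\le2m+\ln(2qm)=O(m)$. Different components are independent, so their deficits add. Each has deficit $\Omega(m)$ by Theorem 4.3. Hence $\delta=\Omega(m^2)$, and (ii) gives $\delta=\Theta(\kappa^2)$. □

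## 5. LIMITS OF DISCRIMINATION BETWEEN BAYESIAN NETWORKS

The test of [12] rejects $G$ when $I_1>k\ln2-\delta(G)$. Every lower bound on $\delta(G)$ gives a valid test. We now determine how close to $\delta(G)$ an efficiently computable bound can come on two-layer graphs. Throughout, $k\ge16$.

The linear program in (4) already comes close. This follows from Lemma 4.6 by randomized rounding [14].

**Proposition 5.1.** For a two-layer graph and $L=\lceil4\ln(3k)\rceil$,

$$\tau^*\ln2\le\delta\le8\ln(4L)\cdot\tau^*\ln2.$$

Proof. Let $x$ be a fractional cover of weight $\tau^*$. Round each $2Lx_i$ independently to one of the two nearest integers, preserving its mean, and call the result $n_i$.

The sum of the $n_i$ over $N_j$ has mean at least $2L$. By the Chernoff bound it is below $L$ with probability at most $e^{-L/4}\le1/(3k)$. By Markov's inequality, $\sum_in_i>4L\tau^*$ has probability at most $1/2$.

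So for some outcome, the weights $\min(1,n_i/L)$ form a fractional cover of weight at most $4\tau^*$ whose nonzero entries are at least $1/L$. Apply Lemma 4.6. □

This also shows that the exponential error of the greedy formula is typical of dense graphs.

**Corollary 5.2.** Take $k$ roots and $k$ observed nodes, and include each edge from a root to an observed node independently with probability $1/2$. With probability tending to $1$, we have $\tau\ge\frac12\log_2k$ and $\delta=\Theta(\log\log k)$.

Proof. With probability tending to $1$, each observed node has at least $k/3$ parents, so $\tau^*\le3$. Put $t=\lfloor\frac12\log_2k\rfloor$. The probability that some $t$ roots form a cover is at most $k^t(1-2^{-t})^k\le k^te^{-\sqrt k}\to0$. Apply Theorem 4.3 and Proposition 5.1. □

We next show that no efficient method improves the order of the factor in Proposition 5.1.

**Theorem 5.3.** There is a constant $\alpha>0$ for which the following is NP-hard. Given a two-layer graph $G$ with $k$ observed nodes and a positive integer $B$, distinguish between the cases

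(a) $\tau(G)\le B$, and hence $\delta(G)\le B\ln2$;

(b) $d(p)\ge\alpha B\ln\ln k$ for every distribution with binary observed nodes and arbitrary finite root alphabets.

We use two published results.

**Label cover.** An instance is a bipartite multigraph with an alphabet $\Sigma$ and a map $\varphi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling $\ell$ of the vertices satisfies $e$ if $\varphi_e(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges satisfied by a labeling. For instances of size $n$ with $|\Sigma|\le n$, it is NP-hard to distinguish value $1$ from value at most $1/\ln n$ [4, Corollary 1.4].

**Universal families.** In time polynomial in $|\Sigma|$ and $2^t$, one can construct a family $\mathcal Q$ of subsets of $\Sigma$ with the following property [13]. For any disjoint $C,C'\subseteq\Sigma$ with $|C|+|C'|\le t$, some $Q\in\mathcal Q$ contains $C'$ and avoids $C$.

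The graph below comes from the set cover reduction of Lund and Yannakakis [9]. Their analysis excludes small covers. We must exclude all distributions of small loss, and Theorem 4.1 allows this.

Proof. *Step 1: regularization.* Take a label cover instance of sufficiently large size $n$, with $M$ edges. Replace each vertex by as many copies as its degree. Replace each edge by all edges between the copies of its ends, with the same map. Each side now has $M$ vertices.

Let $\mu$ be the distribution on new edges obtained by choosing an original edge, and then a copy of each end, uniformly. Each end of a $\mu$-random edge is uniform on its side. If a labeling satisfies a set of new edges of $\mu$-measure $\theta$, then the original value is at least $\theta$. Indeed, give each original vertex the label of an independently chosen random copy.

*Step 2: the network.* Put $t=\lfloor\sqrt{\ln n}\rfloor$ and construct $\mathcal Q$, repeating members if necessary so that it has at least $16$. Create a root $(v,\sigma)$ for each new vertex $v$ and label $\sigma$. For each new edge $e=(u,v)$ and each $Q\in\mathcal Q$, create an observed node $Y_{e,Q}$ with parents

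$$\{(u,\sigma):\varphi_e(\sigma)\in Q\}\ \cup\ \{(v,\sigma):\sigma\notin Q\}.$$

This set is never empty. The construction takes polynomial time, so $k\le n^{O(1)}$. Put $B=2M$.

If the value is $1$, take a labeling $\ell$ that satisfies all new edges. The $2M$ roots $(v,\ell(v))$ form a cover, because $\varphi_e(\ell(u))=\ell(v)$ lies either in $Q$ or outside it. This is case (a).

*Step 3: lists of labels from samples.* Put $b=(\ln t)/81$, and suppose that some distribution has loss $d\le bM$. We will show that the value exceeds $1/\ln n$.

Let $m=\lceil8e^{80b}\rceil$. For large $n$ we have $4mb\le t$. Draw independent samples $Y^1,\dots,Y^m$ of the whole observed vector. Let $T$ be the union of smallest covers of the sets $D(Y^1,Y^l)$, for $2\le l\le m$, together with one parent of each unbalanced node. By Theorem 4.1 and (2),

$$\mathbb E|T|\le(m-1)H(Y)+8(d-H(Y))\le md\le mbM.\tag{7}$$

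The set $T$ covers every unbalanced node and every node that takes both values in the samples. Give each vertex $v$ the list $J_v=\{\sigma:(v,\sigma)\in T\}$.

*Step 4: many edges have short, consistent lists.* Draw $e=(u,v)$ from $\mu$, independently of the samples, and write $Y_e=(Y_{e,Q})_{Q\in\mathcal Q}$. We bound three bad events.

First, by (3), $H(Y_e)$ is at most the total $w$-weight of the roots belonging to $u$ and $v$. This weight has mean $H(Y)/M\le b$. So $H(Y_e)>8b$ has probability at most $1/8$.

Second, fix an edge with $H(Y_e)\le8b$. Call an outcome of $Y_e$ heavy if its probability is at least $e^{-40b}$. The other outcomes have total probability at most $1/5$, which is less than $1/4$. Hence each balanced coordinate of $Y_e$ takes both values on heavy outcomes. There are at most $e^{40b}$ heavy outcomes, so the probability that the samples miss one is at most

$$e^{40b}(1-e^{-40b})^m\le e^{80b}/m\le1/8.$$

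If none is missed, $T$ covers every node $Y_{e,Q}$.

Third, by (7), $|J_u|+|J_v|$ has mean at most $mb$. It exceeds $t\ge4mb$ with probability at most $1/4$.

Thus, with probability at least $1/2$, the set $T$ covers every $Y_{e,Q}$ and $|J_u|+|J_v|\le t$. In that case $\varphi_e(J_u)$ meets $J_v$. Otherwise some $Q\in\mathcal Q$ would contain $J_v$ and avoid $\varphi_e(J_u)$, and $Y_{e,Q}$ would have no parent in $T$.

*Step 5: a labeling.* Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. An edge as in Step 4 is satisfied with probability at least $1/(|J_u||J_v|)\ge4/t^2$. The value is therefore at least $2/t^2>1/\ln n$.

Consequently, if the value is at most $1/\ln n$, every distribution has loss greater than

$$bM=\frac{B\ln t}{162}.$$

Since $k\le n^{O(1)}$, this is at least $\alpha B\ln\ln k$ for an absolute $\alpha>0$ and all large $n$. This is case (b). □

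The obstruction also applies to bounds that are hard to find but easy to check. Suppose that every two-layer graph had a certificate of polynomial size, verifiable in polynomial time, for a lower bound within a factor $o(\log\log k)$ of $\delta(G)$. In case (b), for large $k$, such a certificate would exclude case (a), and NP would equal coNP.

## 6. CONCLUSION

The entropy of the observed nodes bounds the expected number of roots needed to reach all differences between two samples. For binary observations, this limits how much better than copying a network can do: the deficit can be logarithmic in the cover number, and no smaller. On two-layer graphs the deficit is approximable within $\Theta(\log\log k)$ and, unless P = NP, no better. The cover number itself has approximation threshold $\ln k$ [4, 7].

We have not determined the best constant in Theorem 4.1, which lies between $1/(2\ln2)$ and $1$, or the best coefficient in the exponent of Theorem 4.3, which lies between $1/\ln2$ and $2$. It is also open whether the bound of Lemma 4.6, minimized over $x$, gives the deficit of every two-layer graph up to a constant factor.

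## REFERENCES

[1] N. Ay: A refinement of the common cause principle. Discrete Appl. Math. *157* (2009), 2439–2457.

[2] R. Chaves, L. Luft, T. O. Maciel, D. Gross, D. Janzing, and B. Schölkopf: Inferring latent structures via information inequalities. In: Proc. UAI 2014. arXiv:1407.2256.

[3] T. M. Cover and J. A. Thomas: Elements of Information Theory. Second edition. Wiley, 2006.

[4] I. Dinur and D. Steurer: Analytical approach to parallel repetition. In: Proc. STOC 2014, pp. 624–633. arXiv:1305.1979.

[5] H. Finner: A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. *20* (1992), 1893–1901.

[6] E. Friedgut: Boolean functions with low average sensitivity depend on few coordinates. Combinatorica *18* (1998), 27–35.

[7] D. S. Johnson: Approximation algorithms for combinatorial problems. J. Comput. System Sci. *9* (1974), 256–278.

[8] N. Keller: On the influences of variables on Boolean functions in product spaces. Combin. Probab. Comput. *20* (2011), 83–102.

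[9] C. Lund and M. Yannakakis: On the hardness of approximating minimization problems. J. ACM *41* (1994), 960–981.

[10] M. Madiman and P. Tetali: Information inequalities for joint distributions, with interpretations and applications. IEEE Trans. Inform. Theory *56* (2010), 2699–2713.

[11] K. Marton: A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory *32* (1986), 445–446.

[12] P. Moritz, J. Reichardt, and N. Ay: Discriminating between causal structures in Bayesian networks given partial observations. Kybernetika *50* (2014), 284–295.

[13] M. Naor, L. J. Schulman, and A. Srinivasan: Splitters and near-optimal derandomization. In: Proc. FOCS 1995, pp. 182–191.

[14] P. Raghavan and C. D. Thompson: Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica *7* (1987), 365–374.

[15] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin, and N. Brunner: Limits on correlations in networks for quantum and no-signaling resources. Phys. Rev. Lett. *123* (2019), 070403.

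[16] B. Steudel and N. Ay: Information-theoretic inference of common ancestors. Entropy *17* (2015), 2304–2327.
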